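# A Short Proof of the Finite-Horizon O(ε) Accuracy of a Reduced-Complexity Filter for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the approximation theorem of Dey and Mareels for hidden Markov models with a nearly completely decomposable chain, weak coupling parameter ε, and finitely many outputs. We assume irreducible blocks, positive output probabilities, and exponential stability of the linearized decoupling equation. After a transient of length O(log(1/ε)), the exact filter stays within O(ε) of a mixture of the uncoupled block filters, at all times and on every observation path. It follows that the reduced-complexity recursion, started with O(ε) accuracy at any time after the transient, remains O(ε) accurate for any fixed number of steps. Its mean error grows at most linearly in that number. An exactly solvable example shows that the dependence on the number of steps cannot be removed.**

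***Index Terms*—Decoupling transformation, hidden Markov models, nearly completely decomposable chains, reduced-order filtering.**

## I. INTRODUCTION

The exact filter for a hidden Markov model (HMM) with $n$ states costs $O(n^2)$ operations per observation. One hopes to do better when the states form $N$ groups, called superstates, between which transitions have probability $O(\varepsilon)$. Aggregation of such nearly completely decomposable chains is classical in the fully observed case [2], [3]. For hidden chains, Dey [4] treated filtering when the output law depends only on the superstate, and Shue and Dey [5] treated smoothing. Weak limits of related filters are studied in [6], and a different reduction, based on stochastic dominance, is given in [7].

Dey and Mareels [1] (see also [8]) allowed an arbitrary positive output matrix and obtained $O(\varepsilon)$ approximations to the aggregate and full-order filters. Theirs is the only proof of this result known to us. It decouples the filter exactly by an $\varepsilon$-dependent Riccati recursion. The solution at $\varepsilon=0$ is bounded using Kronecker products, an ergodic argument from [4], and a nonlinear invariance inequality. A sensitivity argument carries the bound to small $\varepsilon$, and stability of the fast subsystem is assumed separately.

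The proof below never uses the Riccati recursion at positive $\varepsilon$. It rests on three observations.

1) At $\varepsilon=0$, the Riccati recursion is Bayes' rule within each superstate. Its solution consists of probabilities, up to sign, and is therefore bounded.
2) In the resulting coordinates, the fast part of the exact filter obeys a linear recursion with $O(\varepsilon)$ forcing.
3) The stability condition behind the sensitivity argument already makes this recursion stable, so a geometric series finishes the estimate.

Assumptions 4.1 and 4.3, inequality (22), and Lemma 4.1 of [1] are thus not needed.

Two points about the statement should be made plain. First, the argument in [1] estimates one step of the approximate recursion, uniformly after a transient, and does not discuss accumulation of errors. We prove that estimate and also bound the accumulation. We do not prove an $O(\varepsilon)$ bound independent of the number of steps, because that stronger reading is false (Section V). Second, most displayed formulas were missing from the copy of [1] available to us. The recursions and hypotheses attributed to [1] are reconstructed from its text, as explained in Remarks 1 and 3. Our proofs use only what is stated here.

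Several ingredients are borrowed. The coordinates are those of [3] and [4], and the decoupling is of Chang's type [9]. Weighted banks of filters go back to Magill [10]. Comparing likelihoods through a positive power of the transition matrix, and cancelling the normalization factor by conditional expectation, are standard in filter stability theory [11], [12].

Sections II and III fix the model and the coordinates. Section IV contains the whole proof. Section V gives the example, and Section VI concludes.

## II. SIGNAL MODEL

Let $X_k$ be a Markov chain on $\{1,\dots,n\}=S_1\cup\dots\cup S_N$, where $N<n$, with transition matrix
$$P=P_0+\varepsilon B .$$
Here $P_0$ is stochastic and block diagonal, with one block for each superstate $S_i$. The matrix $P$ is stochastic for all small $\varepsilon\ge0$, so after rescaling $\varepsilon$ we may suppose that $P_0+B$ is stochastic.

We use the $\ell_1$ norm for row vectors and the maximum absolute row sum norm for matrices, so that $\|vM\|\le\|v\|\|M\|$. Matrix inequalities are entrywise, and $\mathbf 1$ is a column of ones. Since $P=(1-\varepsilon)P_0+\varepsilon(P_0+B)$,
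$$P\ge(1-\varepsilon)P_0,\qquad \|B\|\le2. \tag{1}$$

*Assumption 2.1:* Each diagonal block of $P_0$ is irreducible.

The observations $Y_k$ take finitely many values. Given the chain, they are independent, and the law of $Y_k$ depends only on $X_k$. Let $C(y)$ be the diagonal matrix with entries $\Pr(Y_k=y\mid X_k=x)$. As in [1], all these probabilities are positive, and we denote the smallest by $c$. Thus
$$cI\le C(y)\le I,\qquad \sum_y C(y)=I .$$

## III. STATE ESTIMATION OF HMMS

Let the row vector $\alpha_k$ be the law of $X_k$ given $\mathcal Y_k=\sigma(Y_1,\dots,Y_k)$, with $\alpha_0$ arbitrary. Writing $C_k=C(Y_k)$, we have
$$Z_{k+1}\alpha_{k+1}=\alpha_kPC_{k+1},\qquad Z_{k+1}=\alpha_kPC_{k+1}\mathbf 1\ge c. \tag{2}$$

Let $W_1,W_2,V_1,V_2$ be block diagonal, with $i$th blocks
$$\mathbf 1,\qquad \begin{bmatrix}0\\ I\end{bmatrix},\qquad [\,1\ \ 0\ \cdots\ 0\,],\qquad [\,-\mathbf 1\ \ I\,],$$
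respectively, where $I$ has order $|S_i|-1$. Then $[W_1\ W_2]$ and $\begin{bmatrix}V_1\\V_2\end{bmatrix}$ are inverse to each other. Also, $W_1,W_2,V_1$ have norm $1$, and $\|V_2\|=2$.

The aggregate filter is $\zeta_k=\alpha_kW_1$, and the remaining coordinates are $\eta_k=\alpha_kW_2$. Put
$$\tilde A^k_{ij}=V_iPC_{k+1}W_j,\qquad G_k=P_0C_{k+1},\qquad G^k_{ij}=V_iG_kW_j .$$
For any sequence of square matrices $M_k$, write $M_{t,k}=M_t\cdots M_{k-1}$, with $M_{k,k}=I$.

## IV. O(ε) APPROXIMATE REDUCED-ORDER FILTERS

The algorithm of [1] uses the solution of the decoupling equation at $\varepsilon=0$, which we denote by $L_k$:
$$\Lambda_kL_{k+1}=L_kG^k_{22}-G^k_{12},\qquad \Lambda_k=G^k_{11}-L_kG^k_{21},\qquad L_0=0. \tag{3}$$
Define
$$Q_k=V_1-L_kV_2,\qquad R_k=W_2+W_1L_k,\qquad F_k=G^k_{22}+G^k_{21}L_{k+1}.$$
Direct multiplication gives $\Lambda_k=Q_kG_kW_1$, $F_k=V_2G_kR_{k+1}$, and
$$Q_kW_1=I,\qquad Q_kW_2=-L_k,\qquad W_1Q_k+R_kV_2=I. \tag{4}$$
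Equation (3) says exactly that $Q_kG_kR_{k+1}=0$. Inserting the last identity of (4) to the right of $Q_kG_k$, and to the left of $G_kR_{k+1}$, therefore gives
$$Q_kG_k=\Lambda_kQ_{k+1},\qquad G_kR_{k+1}=R_kF_k. \tag{5}$$

*Lemma 4.1:* Recursion (3) is well defined for all $k$. The $i$th row $q^i_k$ of $Q_k$ is a probability vector supported on $S_i$, and $\Lambda_k$ is diagonal with diagonal entries in $[c,1]$. In particular, $\|L_k\|\le1$ and $\|R_k\|\le2$.

*Proof:* The claim about the rows holds for $Q_0=V_1$. If it holds for $Q_k$, then $\Lambda_k=Q_kG_kW_1$ is diagonal with entries $q^i_kG_k\mathbf 1\in[c,1]$. Hence $L_{k+1}$ exists, and (5) reads
$$q^i_{k+1}=\frac{q^i_kG_k}{q^i_kG_k\mathbf 1}.$$
This is again a probability vector on $S_i$. The norm bounds follow from $L_k=-Q_kW_2$. ∎

So $q^i_k$ is the ordinary filter of the $i$th uncoupled block. Linearizing (3) about its solution gives $\Delta_{k+1}=\Lambda_k^{-1}\Delta_kF_k$. Our only further hypothesis is that this equation is exponentially stable.

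*Assumption 4.1:* There are $K_0<\infty$ and $\rho\in(0,1)$ such that, for every observation sequence, all $t\le k$, and all $N\times(n-N)$ matrices $\Delta$,
$$\|\Lambda_{t,k}^{-1}\,\Delta\,F_{t,k}\|\le K_0\rho^{k-t}\|\Delta\|. \tag{6}$$

*Remark 1:* This is the form in which we take [1, Assumption 4.2]. The exact decoupling equation is (3) with $\tilde A^k_{ij}$ in place of $G^k_{ij}$. The derivative of its solution at $\varepsilon=0$ satisfies $\Delta_{k+1}=\Lambda_k^{-1}\Delta_kF_k+(\text{bounded forcing})$. In [1], the sensitivity to $\varepsilon$ is controlled by an inequality between uniform bounds in a suitable matrix norm, which we read as a contraction condition on this recursion. Uniform contraction in any norm implies (6), by equivalence of norms.

From now on, let $\gamma=\sqrt\rho$ and $0<\varepsilon\le1-\gamma$. The next lemma takes the place of the fast stability hypothesis of [1].

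*Lemma 4.2:* Under Assumptions 2.1 and 4.1, there is a constant $K_1$, independent of $\varepsilon$, $\alpha_0$, and the observations, such that
$$\|F_{t,k}\|\le K_1\gamma^{k-t}\,Z_{t+1}\cdots Z_k\qquad(t\le k). \tag{7}$$

*Proof:* By (5), the $i$th diagonal entry of $\Lambda_{t,k}$ is $q^i_tG_{t,k}\mathbf 1$. Applying (6) to matrices $\Delta$ that vanish outside row $i$ gives
$$\|F_{t,k}\|\le K_0\rho^{k-t}\,q^i_tG_{t,k}\mathbf 1\qquad\text{for every } i. \tag{8}$$

This forces the blocks to be aperiodic. Otherwise, some $x\in S_i$ lies outside the cyclic class of the first state of $S_i$. Row $x$ of $G_{0,k}$, call it $v$, then has support disjoint from that of $q^i_k$. By (4), (5), and (8),
$$2\,v\mathbf 1=\|v-vW_1Q_k\|=\|vR_kV_2\|\le\|W_2F_{0,k}V_2\|\le2K_0\rho^k\,q^i_0G_{0,k}\mathbf 1 .$$
Summing over all values of $Y_1,\dots,Y_k$ turns $G_{0,k}$ into $P_0^k$ and gives $1\le K_0\rho^k$, which fails for large $k$.

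Hence there are $r\ge1$ and $p>0$ such that all entries of the diagonal blocks of $P_0^r$ are at least $p$. Put $h=G_{t,k}\mathbf 1$. If $k-t\ge r$, then $c^rP_0^r\le G_{t,t+r}\le P_0^r$ shows that the entries of $h$ on $S_i$ lie in $[c^rp\,g_i,\ g_i]$, where $g_i$ is the largest entry of $G_{t+r,k}\mathbf 1$ on $S_i$. If $k-t<r$, they lie in $[c^r,1]$. In both cases $h(x)\ge c^rp\,q^i_th$ for $x\in S_i$. With $K_1=K_0/(c^rp)$, (8) yields
$$\|F_{t,k}\|\le K_1\rho^{k-t}h(x)\qquad\text{for every state } x.$$
Average over $x$ with weights $\alpha_t$. By (1) and (2), $Z_{t+1}\cdots Z_k\ge(1-\varepsilon)^{k-t}\alpha_th\ge\gamma^{k-t}\alpha_th$, and (7) follows. ∎

Now consider the fast variable $d_k=\alpha_kR_k=\eta_k+\zeta_kL_k$. Multiplying (2) by $R_{k+1}$ and using (5) gives the exact identity
$$Z_{k+1}d_{k+1}=d_kF_k+\varepsilon\,\alpha_kBC_{k+1}R_{k+1}. \tag{9}$$
The last term has norm at most $4\varepsilon$, while $Z_{k+1}\ge c$ and $\|d_0\|\le1$. Iterating (9) and applying (7), we obtain
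$$\|d_k\|\le K_1\Big(\gamma^k+\frac{4\varepsilon}{c(1-\gamma)}\Big). \tag{10}$$
This leads to the theorem of Dey and Mareels [1, Theorem 1], with the explicit constants
$$k_0=\Big\lceil\frac{\log\varepsilon}{\log\gamma}\Big\rceil,\qquad K=2K_1\Big(1+\frac4{c(1-\gamma)}\Big).$$

*Theorem 1:* Let Assumptions 2.1 and 4.1 hold, and let $0<\varepsilon\le1-\gamma$. For every $\alpha_0$ and every observation sequence,
$$\|\alpha_k-\zeta_kQ_k\|\le K\varepsilon\qquad\text{for all }k\ge k_0. \tag{11}$$
Fix any $t\ge k_0$ and a $\mathcal Y_t$-measurable probability vector $\hat\zeta_t$, and put $\delta=\|\zeta_t-\hat\zeta_t\|$. For $k\ge t$, compute
$$\hat\zeta^u_{k+1}=\hat\zeta_k\big(\tilde A^k_{11}-L_k\tilde A^k_{21}\big),\qquad \hat\zeta_{k+1}=\frac{\hat\zeta^u_{k+1}}{\hat\zeta^u_{k+1}\mathbf 1}, \tag{12}$$
$$\hat\eta_k=-\hat\zeta_kL_k,\qquad \hat\alpha_k=\hat\zeta_kV_1+\hat\eta_kV_2. \tag{13}$$
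Then the full-order error $D_k=\|\alpha_k-\hat\alpha_k\|$ satisfies, for all $m\ge0$,
$$D_{t+m}\le c^{-m}\big[2\delta+(2m+1)K\varepsilon\big],\qquad E[D_{t+m}\mid\mathcal Y_t]\le2\delta+(2m+1)K\varepsilon. \tag{14}$$
The errors $\|\zeta_k-\hat\zeta_k\|$, $\|\eta_k-\hat\eta_k\|$, and $\|Z_{k+1}\zeta_{k+1}-\hat\zeta^u_{k+1}\|$ are each at most $D_k$. In particular, if $\delta=O(\varepsilon)$, all these errors are $O(\varepsilon)$ for each fixed $m$, uniformly in the starting time and the observations.

*Proof:* By (4), $e_k:=\alpha_k-\zeta_kQ_k=d_kV_2$. Since $\gamma^k\le\varepsilon$ for $k\ge k_0$, (10) gives (11).

The matrix in (12) equals $Q_kPC_{k+1}W_1$, which is nonnegative with row sums at least $c$. Run the same recursion with the exact normalization factors:
$$\xi_t=\hat\zeta_t,\qquad Z_{k+1}\xi_{k+1}=\xi_kQ_kPC_{k+1}W_1 .$$
Put $u_k=\zeta_k-\xi_k$. Since $\hat\zeta_k=\xi_k/\|\xi_k\|$, we have $\|\hat\zeta_k-\xi_k\|=|1-\|\xi_k\||\le\|u_k\|$. As $\hat\alpha_k=\hat\zeta_kQ_k$, it follows that
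$$D_k\le\|e_k\|+\|\zeta_k-\hat\zeta_k\|\le K\varepsilon+2\|u_k\|. \tag{15}$$
By (2),
$$Z_{k+1}u_{k+1}=w_kPC_{k+1}W_1,\qquad w_k=u_kQ_k+e_k,$$
where $\|w_k\|\le\|u_k\|+K\varepsilon$. Thus $\|u_{k+1}\|\le\|w_k\|/c$. Moreover, $Z_{k+1}$ is the conditional probability of the observed value of $Y_{k+1}$, so it cancels in expectation:
$$E[\|u_{k+1}\|\mid\mathcal Y_k]\le\sum_y\|w_kPC(y)\|=\|w_kP\|\le\|w_k\|.$$
By induction, $\|u_{t+m}\|\le c^{-m}(\delta+mK\varepsilon)$ and $E[\|u_{t+m}\|\mid\mathcal Y_t]\le\delta+mK\varepsilon$. With (15), this proves (14). The other three errors are obtained by multiplying $\alpha_k-\hat\alpha_k$ by $W_1$, $W_2$, and $PC_{k+1}W_1$, each of norm at most $1$. ∎

*Remark 2:* The two assumptions enter only through Lemma 4.2. Suppose instead, following the route of [1], that $z_{k+1}=z_k\tilde F_k/Z_{k+1}$ is exponentially stable for some $\tilde F_k=F_k+O(\varepsilon)$, with all constants uniform. Since $\|d_k\|\le2$, replacing $F_k$ by $\tilde F_k$ in (9) changes the forcing by only $O(\varepsilon)$. The conclusions then follow, with other constants, without Lemma 4.2.

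*Remark 3:* With the coefficient matrices tabulated for each output, (3), (12), and (13) cost $O(nN+\sum_i|S_i|^2)$ operations per step, because $L_k$ and $G^k_{ij}$ are block diagonal. For 40 superstates of five states each, (3) takes 960 multiplications and (12) takes 8000, with 40 divisions each. The totals, 8960 and 80, are those reported in [1], which supports our reconstruction of the algorithm.

## V. AN EXACTLY SOLVABLE EXAMPLE

This section is not needed for Theorem 1. It shows that the dependence on $m$ cannot be removed from either bound in (14).

Fix $0<\theta<1/16$, and let $0<\varepsilon\le1/2$. The state is $X_k=(s_k,a_k,b_k)\in\{\pm1\}^3$, the superstate is $s_k$, and $X_0$ is uniform. Each step uses fresh independent randomness as follows.

1) The sign $a_k$ is uniform.
2) With probability $\varepsilon$ we set $s_k=a_k$, and otherwise $s_k=s_{k-1}$.
3) The sign $b_k$ equals $a_{k-1}$ with probability $(1+\theta)/2$.
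4) The output $Y_k\in\{\pm1\}$ equals $b_k$ with probability $3/4$.

Here $c=1/4$, the blocks of $P_0$ are positive, and $P$ is irreducible. Two rows of $P$ in the same superstate differ only through the law of the next $b$, so $\|V_2P\|\le2\theta$, and likewise $\|V_2P_0\|\le2\theta$. Hence $\|F_k\|\le4\theta$, and Assumption 4.1 holds with $K_0=1$ and $\rho=16\theta$.

The hypotheses of [1] that we dropped do not exclude this example. Let $T=(1-\varepsilon)I+(\varepsilon/2)\mathbf 1\mathbf 1^{\top}$ be the transition matrix of $s_k$. At $\theta=0$ we have $\tilde A^k_{21}=0$, $\tilde A^k_{22}=0$, and $\tilde A^k_{11}=T/2$, whose inverse has norm at most $4$. So for small $\theta$, uniformly in $\varepsilon\in[0,1/2]$ and in the observation, the exact decoupling map
$$L\mapsto(\tilde A^k_{11}-L\tilde A^k_{21})^{-1}(L\tilde A^k_{22}-\tilde A^k_{12})$$
sends the ball $\|L\|\le5$ into itself, with Lipschitz constant $O(\theta)$. On that ball, the exact fast matrix $(\tilde A^k_{22}+\tilde A^k_{21}L)/Z_{k+1}$ also has norm $O(\theta)$. The contraction, invariance, and fast stability properties required in [1] therefore hold for small fixed $\theta$.

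*Proposition 5.1:* In this model, for any starting time and any starting probability vector in (12),
$$\limsup_{k\to\infty}\|\zeta_k-\hat\zeta_k\|\ge\frac\theta4\ \text{ a.s.},\qquad \liminf_{k\to\infty}E\|\zeta_k-\hat\zeta_k\|\ge\frac{\theta\sqrt\varepsilon}{10}.$$

*Proof:* Put $\mu_k=\zeta_k(+1)-\zeta_k(-1)=E[s_k\mid\mathcal Y_k]$, and define $\hat\mu_k$ from $\hat\zeta_k$ in the same way. Then $\|\zeta_k-\hat\zeta_k\|=|\mu_k-\hat\mu_k|$.

For $k\ge1$, the coordinate $a$ is uniform under each block filter $q^i_k$, because $P_0$ draws it afresh and $C(y)$ does not depend on it. Hence $Q_kPC(y)W_1=T/2$ for both outputs $y$. It follows that $\hat\mu_{k+1}=(1-\varepsilon)\hat\mu_k$, so $\hat\mu_k\to0$ uniformly over observation paths.

For the exact filter, the pairs $(a_j,Y_{j+1})$ are independent and identically distributed, each $Y_{j+1}$ is uniform, and $E[a_j\mid Y_{j+1}]=\theta Y_{j+1}/2$. The sampling times in step 2 are independent of these pairs. The last one up to time $k$ equals $j$ with probability $\varepsilon(1-\varepsilon)^{k-j}$. Since $s_0$ and $a_k$ are independent of $\mathcal Y_k$,
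$$\mu_k=\frac{\theta\varepsilon}2\sum_{j=1}^{k-1}(1-\varepsilon)^{k-j}\,Y_{j+1}.$$
Almost surely the outputs contain arbitrarily long runs of $+1$, so $\limsup\mu_k=\theta(1-\varepsilon)/2\ge\theta/4$. Also,
$$E\mu_k^2\to\frac{\theta^2\varepsilon(1-\varepsilon)^2}{4(2-\varepsilon)}\ge\frac{\theta^2\varepsilon}{32}.$$
We finish with the classical fourth-moment argument for Khintchine's inequality. A weighted sum of independent uniform signs satisfies $E\mu_k^4\le3(E\mu_k^2)^2$, and Hölder's inequality gives $E\mu_k^2\le(E|\mu_k|)^{2/3}(E\mu_k^4)^{1/3}$. Hence $E|\mu_k|\ge(E\mu_k^2/3)^{1/2}$, which proves the second claim. ∎

## VI. CONCLUSION

The decoupling matrix in the algorithm of Dey and Mareels encodes the filters of the uncoupled blocks. With irreducible blocks, positive output probabilities, and the stability condition (6), the approximation theorem then follows from the linear identity (9) and a geometric series. After the transient, the reconstruction error (11) and the error of one step of the recursion are $O(\varepsilon)$ uniformly in time. From an $O(\varepsilon)$ start, the mean error after $m$ steps is $O((m+1)\varepsilon)$. Over an unbounded number of steps, the error need not be $O(\varepsilon)$, either pathwise or in mean.
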